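# Position Constrained Adaptive Robot Control with No Added Filter States: Sharp Convergence Exponents for Frictionless Arms under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many controller states are needed for position constrained adaptive tracking without velocity measurements, and what is lost by using no more. The manipulator has $n$ revolute joints and $p$ unknown parameters in a known compact set. The reference is smooth and persistently exciting. The controller may be time-varying, but its first $r\ge2$ derivatives in the state and the error must be locally bounded, uniformly in time. The filter based design of Gul, Zergeroglu and Tatlicioglu has $n+p$ states. We prove that $p$ states suffice for semi-global asymptotic tracking within the constraint, and that fewer fail for almost every parameter vector. With $p$ states and no friction, an error of order $t^{-\alpha}$ with $\alpha>r/(r-1)$ and bounded signals occurs only for a null set of parameters and initial states. This exponent is attained, up to a logarithmic factor, outside a parameter set of arbitrarily small measure. For $r=\infty$ the exponent is $1$, and it is attained for every parameter vector.

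## I. Introduction

Tracking control of manipulators from joint positions alone has a long history, and the missing velocities are normally paid for with controller states. Nicosia and Tomei [1] used a model based observer, and a passivity based controller-observer pair was given in [2]. Filter based designs replace the observer by one first order filter per joint. They were combined with desired compensation adaptation in [3], and global results were reported in [4], [5].

Bounds on the transient error are commonly imposed through barrier Lyapunov functions [6]. With measured velocities, the constrained controller of [7] needs only its $p$ parameter estimates. Gul, Zergeroglu and Tatlicioglu [8] removed the velocity measurements by adding a bank of $n$ filters. Recent designs that confine the error to a funnel use one differentiator per joint [9] or a stored interval of past positions [10].

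It is natural to ask how far this memory can be reduced. The internal model principle [11] gives lower bounds for linear regulators. The closest nonlinear work known to us is that of Natarajan and Weiss [12], who construct local regulators of minimal order for single-input plants that are already exponentially stable. A frictionless arm is not such a plant. Static position feedback preserves its phase volume, an obstruction familiar from Brockett's problem on time-varying output feedback [13], [14]. If a controller has only $p$ states, they must therefore both store the parameters and supply all of the damping.

In this work, we show that they can do both, and we find the resulting limit on the convergence rate. For smooth, persistently exciting references and the regular controllers defined in Section III, the minimal order is exactly $p$. At that order, the best convergence exponent available to a frictionless arm on a set of data of positive measure is $r/(r-1)$, where $r$ is the smoothness of the controller. The design lends one state to a scalar filter during a finite start-up. Afterwards all $p$ states are parameter estimates, and damping comes from letting the reference depend slightly on them.

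The lower bound combines Liouville's formula with Yomdin's method of Taylor approximation and semialgebraic volume estimates [15]. The design uses covariant error coordinates in the spirit of [16]. It also uses an auxiliary periodic motion to make a linearization surjective, as in Coron's return method [17]. The reference shift plays a role similar to leakage [18], but does not bias the estimates.

## II. Robot Model and Its Properties

We consider an $n$ joint revolute manipulator
$$M(q)\ddot q+V_m(q,\dot q)\dot q+G(q)+F_d\dot q=Y(q,\dot q,\ddot q)\theta=\tau. \tag{1}$$
The model terms are smooth and periodic in $q$ and linear in $\theta$, and $V_m$ is formed from the Christoffel symbols of $M$. The unknown $\theta$ lies in a known compact set $\Theta\subset\mathbb R^p$ with nonempty interior. On $\Theta$, the diagonal matrix $F_d$ is nonnegative. Put
$$\nu\triangleq2n+p,\qquad \phi\triangleq\max_{q,\ \theta\in\Theta}\operatorname{tr}(M^{-1}F_d).$$
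For a frictionless model, $\phi=0$ and $\theta$ contains no friction coefficients.

**Property 1.** There are $m_1,m_2>0$ with $m_1I_n\le M\le m_2I_n$ for all $\theta$ in a compact neighborhood $\Theta_1$ of $\Theta$.

**Property 2.** $\dot M=V_m+V_m^T$, and $V_m(q,v)w$ is bilinear and symmetric in $v,w$.

**Property 3.** In the coordinates $q$ and $y\triangleq M\dot q$, the vector field of (1) with a velocity independent torque has divergence $-\operatorname{tr}(M^{-1}F_d)$. This follows from Hamilton's equations.

Throughout, the reference $q_d$ is smooth and bounded, and each of its derivatives is bounded. With $Y_d\triangleq Y(q_d,\dot q_d,\ddot q_d)$, it is persistently exciting: for some $T,\gamma>0$,
$$\int_{\mathcal I_j}Y_d^TY_d\,dt\ge\gamma I_p\quad\text{on every window }\mathcal I_j\triangleq[jT,(j+1)T]. \tag{2}$$
Let $0\le\omega\le1$ be a smooth $T$-periodic cutoff that vanishes near the window ends and equals one outside sufficiently short end zones. The functions $\psi_j\triangleq\omega Y_d\big(\int_{\mathcal I_j}\omega Y_d^TY_d\big)^{-1}$ and their derivatives are bounded uniformly in $j$, and
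$$\int_{\mathcal I_j}\psi_j^TY_d\,dt=I_p. \tag{3}$$

**Property 4.** Let $e\triangleq q_d-q$ and $y_d\triangleq M(q_d)\dot q_d$. If a $C^2$ matrix function $\psi$ vanishes at the right end of $\mathcal I_j$, and $\|\dot q\|\le R$ on $\mathcal I_j$, then
$$\int_{\mathcal I_j}\psi^T(\tau-Y_d\theta)\,dt=\big[\psi^T(y_d-y)\big](jT)+O\Big(\max_{\mathcal I_j}(\|e\|+\|\dot e\|^2)\Big). \tag{4}$$
The constant depends on $R$ and the $C^2$ norm of $\psi$, but not on $j$ or $\theta\in\Theta$.

To see this, write (1) as $\tau=\dot y+H(q,\dot q)$ with $H$ smooth, and integrate $\psi^T(\dot y-\dot y_d)$ by parts. Next substitute
$$y-y_d=-M(q_d)\dot e+O(\|e\|),$$
$$H(q,\dot q)-H(q_d,\dot q_d)=-\partial_{\dot q}H(q_d,\dot q_d)\dot e+O(\|e\|+\|\dot e\|^2).$$
The terms linear in $\dot e$ have coefficients bounded in $C^1$. A second integration by parts makes them $O(\max\|e\|)$.

## III. Control Objective, Error System and Controller Design

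The error must tend to zero while remaining in the box $\mathcal B\triangleq\{e:|e_i|<\Delta_i,\ i=1,\dots,n\}$. A controller of *order* $N$ has the form
$$\dot\xi=f(t,\xi,e),\qquad \tau=h(t,\xi,e),\qquad \xi\in\mathbb R^N. \tag{5}$$
It may use a clock, the set $\Theta$ and the entire reference, but neither $\theta$ nor $\dot q$.

The controller is of *class* $\mathcal C^r$, $r\in\{2,3,\dots,\infty\}$, if $f$, $h$ and each of their derivatives in $(\xi,e)$ of order at most $r$ are

- continuous, apart from jumps at isolated times, and
- bounded uniformly in $t\ge0$ on compact subsets of $\mathbb R^N\times\mathcal B$.

The controller of [8] has class $\mathcal C^\infty$ and order $n+p$. A solution is called *tracking* if it exists for all $t\ge0$, $\xi$ and $\dot q$ are bounded, and $e\to0$.

Below, $C$ denotes a positive constant that may change from line to line. From (1),
$$M\ddot e+V_m(q,\dot q)\dot e=Y_d\theta+\chi-\tau,\qquad \|\chi\|\le C(\|e\|+\|\dot e\|), \tag{6}$$
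where $\chi\triangleq M\ddot q_d+V_m(q,\dot q)\dot q_d+G+F_d\dot q-Y_d\theta$.

We now design a controller of order $p$ for a given compact set $\mathcal K\subset\mathcal B\times\mathbb R^n\times\mathbb R^p$ of initial values of $(e,\dot e,\xi)$. Choose a closed box $\mathcal B_1\subset\mathcal B$, centered at zero, whose interior contains all these initial errors. Let $U(e)$ be the barrier $\sum_i\ln\big(\Delta_i^2/(\Delta_i^2-e_i^2)\big)$ multiplied by a smooth nonnegative function that is zero on $\mathcal B_1$ and one near $\partial\mathcal B$. The torque is
$$\tau=\nabla U(e)+\tau_0, \tag{7}$$
and $\tau_0$ is defined in three stages.

**Stage 1: settling.** Let $c:\mathbb R\to\mathbb R^n$ be smooth, $1$-periodic and zero near the integers, with $\int_0^1cc^T=I_n$. Normalized bumps with disjoint supports will do. Put $b=c+c'$. On $[0,t_1]$, with $c,b,b'$ evaluated at $\lambda t$, set
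$$\begin{gathered}e_f=\xi_1+\lambda b^Te,\qquad \tau_0=k(e+ce_f),\\ \dot\xi_1=-\lambda e_f-\lambda^2b'^Te,\qquad \dot\xi_i=-\lambda\xi_i\quad(i\ge2).\end{gathered} \tag{8}$$
Here $k,\lambda>0$, and $t_1/T$ and $\lambda t_1$ are integers.

**Stage 2: a first estimate.** On the window $\mathcal I_j$ that begins at $t_1$, set
$$\tau_0=\kappa e,\qquad \dot\xi=\kappa\psi_j^Te,\qquad \kappa\ge1. \tag{9}$$

**Stage 3: damping through the estimates.** Number the remaining windows $l=l_0,l_0+1,\dots$, where $l_0$ is a large power of two, and put $\sigma_l\triangleq3\nu/l$.

Fix a scalar $a(t)$ of zero mean and a skew-symmetric $\Omega(t)$ whose values span all skew-symmetric $n\times n$ matrices. Both are smooth, $T$-periodic and zero near the window ends. Lemma 1 below specifies $a$ further. For a constant $g\in\mathbb R^p$, define
$$\mu\triangleq\exp\int_0^ta,\qquad E\triangleq-\mu^2aY_d,\qquad q_g\triangleq q_d+Eg,\qquad Y_g\triangleq Y(q_g,\dot q_g,\ddot q_g).$$
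On window $l$, with $\sigma=\sigma_l$, the control law is
$$\begin{gathered}\tau_0=Y_g\xi+K(e+Eg),\qquad \dot\xi=A(e+Eg),\qquad g=\sigma\varphi_l(\xi),\\ K=K_0(t,\xi,g)+\sigma K_1(t,\xi),\qquad A=A_0(t,\xi,g)+\sigma A_1(t,\xi).\end{gathered} \tag{10}$$
The value of $g$ is substituted after the time derivatives in $Y_g$ are taken. To define the law for all $\xi$, multiply $\tau_0$ and $\dot\xi$ by a smooth cutoff in $\xi$ that equals one near $\Theta$ and is supported inside $\Theta_1$.

Two choices of $\varphi_l$ are used.

- For $r=\infty$, take $\varphi_l(\xi)=\xi$.
- For finite $r$ and $2^m\le l<2^{m+1}$, put
$$w_m\triangleq m^22^{-m/(r-1)},\qquad d_m\triangleq m^2w_m. \tag{11}$$
Apply to each coordinate of $\xi$ the sawtooth $s\mapsto s-d_m\lfloor s/d_m\rfloor$, convolved with a fixed even mollifier rescaled to have support $[-w_m,w_m]$.

Call $\theta\in\Theta$ *admissible* if
$$\varphi_l(\xi)=\varphi_l(\theta)+\xi-\theta\quad\text{whenever }l\ge l_0\text{ and }\|\xi-\theta\|\le1/l. \tag{12}$$

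It remains to define the gains. They are given as functions of $\theta\in\Theta_1$, and the controller evaluates them at $\xi$. For $\theta\in\Theta$ and large $l_0$, the closed loop on window $l$ has the exact solution $\xi=\theta$, $q=q_g$, with $g=\sigma\varphi_l(\theta)=O(\sigma)$. Put $x\triangleq q_g-q$ and $\tilde\theta\triangleq\theta-\xi$. For admissible $\theta$, the linearization along this solution is
$$\begin{aligned}M\ddot x+(2V_m+F_d)\dot x+(K_*+K)x&=Y_g\tilde\theta+\sigma W\tilde\theta,\\ \dot{\tilde\theta}&=-Ax+\sigma AE\tilde\theta.\end{aligned} \tag{13}$$
Here the model terms are evaluated along $q_g$, $K_*\triangleq\partial_q(Y\theta)$ and $W\triangleq\partial_g(Y_g\theta)+KE$.

Let $L$ solve $M\dot L+V_mL=0$, with $L=M^{-1/2}$ at the start of the window. Property 2 gives $L^TML=I_n$. Put $u=L^{-1}x$, $Z=L^TY_g$, $\bar F=L^TF_dL$, and
$$z_1=\mu u,\qquad z_2=\mu^{-1}\big(\dot u+(aI_n+\Omega)u\big),\qquad z_3=\tilde\theta-\mu^{-2}Z^Tu.$$
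Without its two terms containing $\sigma\tilde\theta$, system (13) becomes
$$\begin{aligned}\dot z_1&=-\Omega z_1+\mu^2z_2,\\ \dot z_2&=(\Omega-\bar F)z_2+\mu^{-1}Zz_3+(B-\mu^{-2}L^TKL)z_1,\\ \dot z_3&=-\mu^{-1}Z^Tz_2+\big[\mu^{-2}(3aZ^T+Z^T\Omega-\dot Z^T)-AL\big]u,\end{aligned}$$
where the smooth matrix $B(t,\theta,g)$ collects terms that do not involve the gains. We choose
$$K_0=\mu^2L^{-T}(B+\mu^2I_n)L^{-1},\qquad A_0=\mu^{-2}\big[3aY_g^T+(Z^T\Omega-\dot Z^T)L^{-1}\big]. \tag{14}$$
The full system (13) then takes the form
$$\dot z=\big[\mathcal A_g-\operatorname{diag}(0,\bar F,0)+\sigma(\mathcal P+\mathcal N)+O(\sigma^2)\big]z,\qquad \mathcal A_g\triangleq\begin{bmatrix}-\Omega&\mu^2I_n&0\\-\mu^2I_n&\Omega&Z/\mu\\0&-Z^T/\mu&0\end{bmatrix}. \tag{15}$$
The matrix $\mathcal A_g$ is skew-symmetric. The matrix $\mathcal P$ represents the terms $W\tilde\theta$ and $AE\tilde\theta$ in the $z$ coordinates at $g=\sigma=0$. The trace is invariant under similarity, so
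$$\operatorname{tr}\mathcal P=\operatorname{tr}(A_0E)\big|_{g=0}. \tag{16}$$

The only nonzero blocks of $\mathcal N$ are $\mathcal N_{21}=-\mu^{-2}L^TK_1L$ and $\mathcal N_{31}=-\mu^{-1}A_1L$, with $L$ taken at $g=0$. These two blocks can be assigned freely. Let $\Psi$ be the orthogonal transition matrix of $\mathcal A_0$ from the start of the window. The gains $K_1,A_1$ are chosen, by Lemma 1, so that
$$\operatorname{sym}\int\Psi^T(\mathcal P+\mathcal N)\Psi\,dt\le-\frac1\nu I_\nu. \tag{17}$$
The integral is over the window, and $\operatorname{sym}$ denotes the symmetric part.

## IV. Analysis

Put $\alpha_r\triangleq r/(r-1)$ and $\alpha_\infty\triangleq1$. The first theorem applies to every controller of the form (5). The second shows that the design above reaches its limits.

**Theorem 1.** *Under the assumptions of Section II, consider any controller of class $\mathcal C^r$ and order $N$.*

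*(a) If $N<p$, then for almost every $\theta\in\Theta$ there is no tracking solution.*

*(b) If $N=p$ and $\alpha>\alpha_r$, then the data $(\theta,e(0),\dot e(0),\xi(0))$ that give a tracking solution with*
$$\|e(t)\|=O\big(t^{-\alpha}\exp(-\phi t/\nu)\big)$$
*form a Lebesgue null set. For a frictionless model, this applies to the rate $O(t^{-\alpha})$.*

The proof has three steps. We write $|\cdot|$ for the Lebesgue measure of a set. If $r=\infty$, replace it by a finite $r$, chosen in (b) so that $\alpha>\alpha_r$.

*Step 1: the controller state determines the parameters.* By taking a countable union, it suffices to treat solutions with $\|\xi\|,\|\dot q\|\le R$ for a fixed $R$. Multiply $f$ and $h$ by a smooth, compactly supported function of $\xi$ that equals one for $\|\xi\|\le R+1$. These solutions are unaffected.

Let $\bar\xi$ solve $\dot{\bar\xi}=f(t,\bar\xi,0)$ with $\bar\xi(jT)=\xi$, and define
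$$P_j(\xi)\triangleq\bar\xi((j+1)T),\qquad S_j(\xi)\triangleq\int_{\mathcal I_j}\psi_j^Th(t,\bar\xi,0)\,dt.$$
Define $\bar S_j$ like $S_j$, with $(j+1-t/T)I_n$ in place of $\psi_j$. The derivatives of these maps up to order $r$ are bounded uniformly in $j$.

Suppose that $\|e\|\le\varepsilon$ on $\mathcal I_j$, with $\varepsilon$ small. Then $\tau$ and $\ddot e$ are bounded there, and Taylor's formula with step $\sqrt\varepsilon$ gives $\|\dot e\|^2\le C\varepsilon$. Write $\xi_j=\xi(jT)$. By Gronwall's inequality, $\xi$ and $\tau$ differ by $O(\varepsilon)$ from the zero-error response that starts at $\xi_j$. Hence (3) and (4) give
$$\begin{gathered}\xi_{j+1}=P_j(\xi_j)+O(\varepsilon),\qquad \theta=S_j(\xi_j)+O(\varepsilon),\\ y(jT)=y_d(jT)-\bar S_j(\xi_j)+O(\varepsilon).\end{gathered} \tag{18}$$

Let $N<p$. The $C\varepsilon$-neighborhood of $S_j(\{\|\xi\|\le R\})$ is covered by $C\varepsilon^{-N}$ balls of radius $C\varepsilon$, so its measure is at most $C\varepsilon^{p-N}$. A parameter with a tracking solution lies in this neighborhood for all large $j$. By Fatou's lemma, such parameters have outer measure at most $C\varepsilon^{p-N}$. Letting $\varepsilon\to0$ proves (a).

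*Step 2: the controller contracts volume by only a finite total factor.* Let $N=p$ and suppose that (b) fails. Use $(\theta,q,y,\xi)$ at time zero as coordinates for the data. For some $R$, there is a bounded Borel set $\mathcal E$ of data with $|\mathcal E|>0$ on which the bounds of Step 1 hold and
$$\max_{\mathcal I_j}\|e\|\le\varepsilon_j\triangleq R(1+jT)^{-\alpha}\exp(-\phi jT/\nu).$$
On $\mathcal E$, define
$$J_j\triangleq|\det DS_j(\xi_j)|,\qquad D_j\triangleq\det DP_j(\xi_j)>0,\qquad v_j\triangleq\min\Big\{1,\Big|\frac{J_{j+1}D_j}{J_j}-1\Big|\Big\},$$
with $v_j=1$ when $J_j=0$. We claim that, for large $j$ and $0<v\le1$,
$$|\{v_j\ge v\}|\le C\beta_j/v,\qquad \beta_j\triangleq\varepsilon_j^{1-1/r}. \tag{19}$$

Two facts from real algebraic geometry are needed.

- *Tarski–Seidenberg* [19]. If a set is defined by a bounded number of polynomial inequalities of bounded degree, then its image under a polynomial map of bounded degree is a Boolean combination of a bounded number of such inequalities. The bounds do not depend on the coefficients.
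- *Wongkew* [20]. Consider the zeros, in a ball of radius $\rho$, of a nonzero polynomial of degree at most $D$ on $\mathbb R^p$. For $\varepsilon\le\rho$, their $\varepsilon$-neighborhood has measure at most $C(p,D)\varepsilon\rho^{p-1}$.

Write $\varepsilon=\varepsilon_j$, $\beta=\beta_j$ and $\rho=\varepsilon^{1/r}$, so that $\varepsilon=\beta\rho$. Cover $\{\|\xi\|\le R\}$ by $C\rho^{-p}$ cubes of side $\rho$. On one such cube, let $Q$ and $Q^+$ be the Taylor polynomials of degree $r-1$ of $S_j$ and $S_{j+1}\circ P_j$ at its center. Their errors are $O(\varepsilon)$ in value and $O(\beta)$ in the first derivative.

By (18), both $S_j$ and $S_{j+1}\circ P_j$ equal $\theta+O(\varepsilon)$ at $\xi_j$. Since $DS_{j+1}$ is Lipschitz, we also have
$$|\det D(S_{j+1}\circ P_j)(\xi_j)|=J_{j+1}D_j+O(\varepsilon).$$
If $v_j\ge v$, then $vJ_j\le|J_{j+1}D_j-J_j|$. If in addition $\xi_j$ lies in the cube, it therefore belongs to the subset $\Sigma$ of the cube defined by
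$$\|Q^+-Q\|\le C\varepsilon,\qquad v|\det DQ|\le C\big(\|DQ^+-DQ\|_1+\beta\big). \tag{20}$$
Here $\|\cdot\|_1$ is the sum of the absolute values of the entries. Moreover, $\theta$ is within $C\varepsilon$ of $Q(\Sigma)$.

On a line parallel to a coordinate axis, each component of $Q^+-Q$ has at most $r$ monotone pieces. Its total variation over the part where its modulus is at most $C\varepsilon$ is thus $O(\varepsilon)$. Fubini's theorem gives
$$\int_\Sigma\|DQ^+-DQ\|_1\le C\varepsilon\rho^{p-1}=C\beta\rho^p.$$
The area formula and (20) now yield
$$|Q(\Sigma)|\le\int_\Sigma|\det DQ|\le C\beta\rho^p/v.$$

The set $Q(\Sigma)$ lies in a ball of radius $C\rho$. By the first fact, its boundary lies in the zero set of a nonzero polynomial of bounded degree. By the second, passing to the $C\varepsilon$-neighborhood of $Q(\Sigma)$ adds measure at most $C\beta\rho^p$. Summing over the cubes, the parameters for which $v_j\ge v$ can occur have measure at most $C\beta/v$. Since $\mathcal E$ is bounded, (19) follows.

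Integrating the smaller of $|\mathcal E|$ and the bound (19) over $v$ gives
$$\int_{\mathcal E}v_j\le C\beta_j\big(1+\ln(1/\beta_j)\big).$$
This is summable, because $\alpha(1-1/r)>1$. Thus $\sum_jv_j<\infty$ almost everywhere on $\mathcal E$. At such a point, choose $j_0$ with $v_j\le1/2$ for all $j\ge j_0$. Then $0<J_j\le C$ for these $j$, and telescoping gives
$$\inf_{j>j_0}\prod_{i=j_0}^{j-1}D_i\ge\inf_{j>j_0}\frac{J_{j_0}}{J_j}\prod_{i=j_0}^{j-1}(1-v_i)>0. \tag{21}$$

*Step 3: comparison of volumes.* Let $\Phi_j$ be the closed loop flow of $(\theta,q,y,\xi)$ from time $0$ to time $jT$, with $\dot\theta=0$. By Property 3, its vector field has divergence
$$\operatorname{div}_\xi f(t,\xi,e)-\operatorname{tr}(M^{-1}F_d).$$
On a late window $\mathcal I_i$, the first term differs from $\operatorname{div}_\xi f(t,\bar\xi,0)$ by $O(\varepsilon_i)$, since $r\ge2$. By Liouville's formula, that window multiplies the Jacobian determinant by at least $D_i\exp(-C\varepsilon_i-\phi T)$.

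Since $\sum_i\varepsilon_i<\infty$, (21) shows that $\liminf_j\exp(\phi jT)\det D\Phi_j>0$ almost everywhere on $\mathcal E$. The flow is injective, so Fatou's lemma gives
$$\liminf_{j\to\infty}\exp(\phi jT)\,|\Phi_j(\mathcal E)|>0. \tag{22}$$

On the other hand, $\xi$ is bounded on $\Phi_j(\mathcal E)$. By (18), $\xi$ determines $\theta$ to within $C\varepsilon_j$, and $(\xi,\theta)$ determines $y$ to within $C\varepsilon_j$. Also $q$ is within $\varepsilon_j$ of $q_d(jT)$. Therefore
$$|\Phi_j(\mathcal E)|\le C\varepsilon_j^{\nu}\le C(1+jT)^{-\alpha\nu}\exp(-\phi jT),$$
which contradicts (22). ∎

Before stating the converse, we complete the design.

**Lemma 1.** *The function $a$ and the gains $K_1,A_1$ can be chosen so that (17) holds on every window for every $\theta\in\Theta_1$. The gains and each of their derivatives in $\theta$ are bounded uniformly over the windows.*

By (14) and (16),
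$$\operatorname{tr}\mathcal P=-3a^2\operatorname{tr}(Y_d^TY_d)+O(|a|),$$
with a constant independent of $a$. Start with an $a$ that satisfies $|a|\ge1$ outside a sufficiently short part of each window. Then (2) gives $\int a^2\operatorname{tr}(Y_d^TY_d)\ge\gamma/2$. After multiplying $a$ by a large constant, we have $\int\operatorname{tr}\mathcal P\le-1$ on every window.

Consider the linear map $\mathcal T\mathcal N\triangleq\operatorname{sym}\int\Psi^T\mathcal N\Psi$, defined on square integrable $\mathcal N$ with the allowed block structure. Its values are traceless. We show that it is onto the traceless symmetric matrices.

Suppose that a symmetric $X^0$ is orthogonal to its range, and put $X=\Psi X^0\Psi^T$. Then
$$X_{12}\equiv0,\qquad X_{13}\equiv0,\qquad \dot X=\mathcal A_0X-X\mathcal A_0.$$
We read this equation block by block.

1. Blocks $(1,2)$ and $(1,3)$ give $X_{22}=X_{11}$ and $X_{23}=0$.
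2. Blocks $(1,1)$ and $(2,2)$ give $\dot X_{11}=-[\Omega,X_{11}]=[\Omega,X_{11}]$. So $X_{11}$ is constant and commutes with every skew-symmetric matrix. Being symmetric, it equals $sI_n$ for a scalar $s$.
3. Blocks $(3,3)$ and $(2,3)$ show that $X_{33}$ is constant and $Z(X_{33}-sI_p)\equiv0$. By (2), $X_{33}=sI_p$.

Thus $X^0=sI_\nu$, which proves surjectivity.

Let $\Pi$ be the traceless part of $\operatorname{sym}\int\Psi^T\mathcal P\Psi$, and take
$$\mathcal N=-\mathcal T^*(\mathcal T\mathcal T^*)^{-1}\Pi.$$
The left side of (17) then equals $\nu^{-1}\big(\int\operatorname{tr}\mathcal P\big)I_\nu$, as required.

It remains to check uniformity. The restrictions of $q_d$ to the windows, translated to $[0,T]$, have compact closure in $C^\infty[0,T]$, and every curve in the closure satisfies (2). The invertible operator $\mathcal T\mathcal T^*$ depends continuously on this curve and on $\theta\in\Theta_1$, so its inverse is uniformly bounded. The bounds on the derivatives follow by differentiating the formula for $\mathcal N$. ∎

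**Theorem 2.** *Under the assumptions of Section II, let $\mathcal K\subset\mathcal B\times\mathbb R^n\times\mathbb R^p$ be compact and let $\delta>0$. The constants in (7)–(11) can be chosen so that the controller has order $p$ and class $\mathcal C^r$, and the following hold.*

*(a) For every $\theta\in\Theta$ and every initial state with $e(0)\in\mathcal B$, whether or not it lies in $\mathcal K$, the solution exists and satisfies $|e_i(t)|<\Delta_i$ for all $t\ge0$.*

*(b) If $r=\infty$, then for every $\theta\in\Theta$ and every initial state in $\mathcal K$, all signals are bounded and*
$$\|e\|+\|\dot e\|+\|\xi-\theta\|\le C(1+t)^{-1}.$$

*(c) If $r$ is finite, then for every $\theta\in\Theta$ outside a set of measure at most $\delta$ and every initial state in $\mathcal K$, all signals are bounded and*
$$\|e\|+\|\dot e\|+\|\xi-\theta\|\le C(1+t)^{-r/(r-1)}\ln^4(2+t).$$

The constants are selected in the order $l_0,\kappa,k,t_1,\lambda$, so the stages are examined in reverse.

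*The constraint.* While $e\in\mathcal B$, both $\xi$ and $\tau_0$ are bounded on bounded time intervals. In Stages 1 and 2 this holds because $\xi$ obeys a linear equation driven by $e$. In Stage 3 it holds because of the cutoff. By (6) and Property 2, the function $V=\frac12\dot e^TM\dot e+U(e)$ then satisfies $\dot V\le C(1+V)$ on each bounded interval. Hence $V$ stays finite, which proves (a).

*Regularity and admissible parameters.* For $r=\infty$, every $\theta\in\Theta$ is admissible, and Lemma 1 shows that the controller has class $\mathcal C^\infty$.

For finite $r$, take $l_0$ so large that $d_m\le1$ whenever $2^m\ge l_0$. The derivatives of $\sigma_l\varphi_l$ up to order $r$ are at most
$$C\sigma_ld_mw_m^{-r}\le Cm^{4-2r}\le C,$$
so the controller has class $\mathcal C^r$. Since $w_m\ge1/l$, condition (12) holds if every coordinate of $\theta$ is at least $2w_m$ away from $d_m\mathbb Z$ for all these $m$. The remaining parameters have measure at most $C\sum_{2^m\ge l_0}m^{-2}$, which is below $\delta$ for large $l_0$. From now on, $\theta$ is admissible.

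*Stage 3.* The constants in this part are independent of $l$, $l_0$ and $t_1$. Let $z$ solve (15) on a window, with initial value $z^-$ and final value $z^+$. Put $\mathcal D=\int z_2^T\bar Fz_2\ge0$. We have $\|\bar Fz_2\|^2\le Cz_2^T\bar Fz_2$ and $\mathcal A_g-\mathcal A_0=O(\sigma)$. Variation of constants therefore gives
$$\|z-\Psi z^-\|\le C\big(\sqrt{\mathcal D}+\sigma\|z^-\|\big).$$
Using the skew symmetry of $\mathcal A_g$ and then (17), we obtain
$$\tfrac12\big(\|z^+\|^2-\|z^-\|^2\big)\le-\mathcal D-\frac\sigma\nu\|z^-\|^2+C\sigma\sqrt{\mathcal D}\,\|z^-\|+C\sigma^2\|z^-\|^2.$$
Completing the square in $\sqrt{\mathcal D}$ yields
$$\|z^+\|\le(1-\sigma/\nu+C\sigma^2)\|z^-\|. \tag{23}$$

Now use the same coordinates for the nonlinear loop, and suppose that $\|z^-\|\le l^{-2}$. Temporarily replace $\varphi_l$ by the affine map in (12), and omit the barrier and the cutoff. The resulting vector field has uniformly bounded second derivatives near the exact solution. Its solution thus satisfies $\|z\|\le Cl^{-2}$ on the window and differs from the linearized one by at most $C\|z^-\|^2$.

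For large $l_0$, this solution has $\|\tilde\theta\|\le1/l$, $e\in\mathcal B_1$ and cutoff equal to one. It is therefore the true solution. Since $\sigma=3\nu/l$, (23) gives, again for large $l_0$,
$$\|z^+\|\le\Big(1-\frac3l+\frac C{l^2}\Big)l^{-2}\le\Big(1-\frac2l\Big)l^{-2}\le(l+1)^{-2}. \tag{24}$$

Near a window end, $q_g=q_d$, $\mu=1$, $a=0$ and $\Omega=0$. There
$$\|z\|^2=e^TMe+\|M^{1/2}\dot e+M^{-1/2}V_me\|^2+\|\tilde\theta-Y_d^Te\|^2,$$
with $M,V_m$ evaluated along $q_d$. The norm is thus the same for two adjacent windows, and (24) can be iterated.

If Stage 3 starts with $\|z\|\le l_0^{-2}$, it follows that on window $l$
$$\|e\|+\|\dot e\|+\|\tilde\theta\|\le C\big(l^{-2}+\sigma_l\|\varphi_l(\theta)\|\big).$$
For $r=\infty$ the right side is $O(1/l)$. For finite $r$ it is $O(l^{-r/(r-1)}\ln^4l)$, by (11) and $\alpha_r\le2$. These are the asserted rates. It remains to reach the required starting accuracy.

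*Stage 2.* Suppose that $\|e\|,\|\dot e\|,\|\xi\|\le1/\kappa$ at time $t_1$. Put
$$\bar e=e-Y_d\theta/\kappa,\qquad V_2=\tfrac12\dot e^TM\dot e+\tfrac\kappa2\|\bar e\|^2.$$
Then $V_2(t_1)\le C/\kappa$. While $e\in\mathcal B_1$, (6) and (9) give
$$\dot V_2=\dot e^T\chi-\bar e^T\dot Y_d\theta\le C(V_2+1/\kappa),$$
with $C$ independent of $\kappa$ and $t_1$. Hence $\|e\|+\|\dot e\|^2\le C/\kappa$, and for large $\kappa$ the error stays in $\mathcal B_1$ throughout the window. By (3) and (4), $\xi(t_1+T)=\theta+O(1/\kappa)$. A large $\kappa$ therefore ensures $\|z\|\le l_0^{-2}$ at the start of Stage 3.

*Stage 1.* First consider the comparison system with torque $\tau=ks$, where $s=\dot e+e$. While $e\in\mathcal B$, (6) gives
$$M\dot s+V_ms=-ks+O(1+\|s\|).$$
Differentiating $s^TMs$ shows that, for large $k$,
$$\|s(t)\|\le C\exp\big(-kt/(2m_2)\big)+C/k,\qquad \|e(t)-\exp(-t)e(0)\|\le C/k.$$
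Choose $k$ and then $t_1$ large. Uniformly over $\Theta$ and $\mathcal K$, the comparison error stays a positive distance inside $\mathcal B_1$, and $\|e(t_1)\|,\|\dot e(t_1)\|\le1/(2\kappa)$.

For the actual law (8), put $\zeta=e_f-c^T\dot e$. Direct differentiation gives
$$\dot\zeta=-\lambda\zeta-c^T\ddot e,\qquad \tau_0=ks+k\big[(cc^T-I_n)\dot e+c\zeta\big].$$
While $(e,\dot e)$ remains in a fixed small tube around the comparison solution, the barrier vanishes and $\|\ddot e\|\le C(1+|\zeta|)$, with $C$ independent of $\lambda$. For large $\lambda$, it follows that
$$|\zeta(t)|\le|\xi_1(0)|\exp(-\lambda t/2)+C/\lambda.$$
In particular, $\ddot e$ is bounded independently of $\lambda$.

The matrix $cc^T-I_n$ has zero mean and period $1/\lambda$. Integration by parts therefore shows that $kM^{-1}[(cc^T-I_n)\dot e+c\zeta]$ has integral $O(1/\lambda)$ over every $[0,t]$ with $t\le t_1$. By Gronwall's inequality, the two solutions differ by $O(1/\lambda)$, so the tube is never left when $\lambda$ is large.

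Finally, $\xi_1(t_1)=\zeta(t_1)=O(1/\lambda)$, and the other entries of $\xi$ decay at rate $\lambda$. A large $\lambda$ gives the hypothesis of Stage 2. Boundedness of the torque follows from (7)–(10). ∎

**Remark 1.** The exponent has a simple interpretation. A reference shift $g(\xi)$ costs a tracking error of size $\|g\|$ and buys damping of size $\|Dg\|$. With $r$ bounded derivatives, an amplitude $\varepsilon$ allows a slope of order $\varepsilon^{1-1/r}$. Convergence requires infinite total damping, which places the borderline at $\varepsilon=t^{-r/(r-1)}$.

**Remark 2.** Unlike the design of [8], ours requires persistent excitation. Theorem 2(c) makes no convergence claim for the exceptional parameters, although the constraint still holds for them. When $\phi>0$, Theorem 1(b) caps the exponential rate, and we do not claim that this cap is sharp. Relays, delays and gains that grow without bound in time lie outside the class $\mathcal C^r$.

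## V. Example

In place of a numerical simulation, we apply the theorems to a horizontal two-link arm with
$$M=\begin{bmatrix}\theta_1+2\theta_3\cos q_2&\theta_2+\theta_3\cos q_2\\ \theta_2+\theta_3\cos q_2&\theta_2\end{bmatrix},\qquad F_d=\operatorname{diag}(\theta_4,\theta_5).$$
We take the reference simulated in [8],
$$q_d=[0.7\ \ 1.2]^T\big(1-\exp(-0.3t^3)\big)\sin t.$$

To verify (2), consider its periodic limit and suppose that $Y_d\vartheta\equiv0$. At $t=0$ the second row gives $\vartheta_5=0$. With $s=\sin t$, that row then reads
$$-1.9\,\vartheta_2s+\vartheta_3\big[0.49(1-s^2)\sin(1.2s)-0.7s\cos(1.2s)\big]=0.$$
The bracket has a nonzero cubic Taylor coefficient, so $\vartheta_3=\vartheta_2=0$. The first row reduces to $-\vartheta_1\sin t+\vartheta_4\cos t=0$, and hence $\vartheta=0$. Thus (2) holds for the actual reference when $T$ is a large multiple of $2\pi$.

The controller of [8] has seven states for this arm. By Theorems 1 and 2, five suffice and four do not. If friction is absent from the model, the minimal order is three. At that order the optimal exponent is $2$ in class $\mathcal C^2$, $3/2$ in class $\mathcal C^3$ and $1$ in class $\mathcal C^\infty$.

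## VI. Conclusions

For smooth, persistently exciting references, the $n$ filter states of position constrained adaptive output feedback can all be removed without losing the constraint or semi-global asymptotic tracking. Within the class $\mathcal C^r$, no further state can be removed. For frictionless arms the cost is polynomial convergence: apart from null sets of data, the best exponent is $r/(r-1)$. The construction uses large start-up gains and a damping that fades with time, and its behavior under measurement noise has not been studied. It also remains open whether the exceptional set in Theorem 2(c) can be made null.
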